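# Verifying Random IQP Circuits Is as Hard as Simulating Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling experiment is good evidence of quantum advantage only if its output can be checked. Cavalar, Goldin, Gray, Hiroka and Morimae showed that a **PP** oracle suffices to verify every quantumly samplable distribution, and that a cryptographic assumption makes some such distribution unverifiable. This leaves open the status of the distributions actually proposed for quantum advantage. We study one of the standard proposals, random degree-3 IQP circuits. We ask very little of the verifier: given the circuit, it only has to tell polynomially many samples from uniform noise with inverse-polynomial advantage. We prove the following.

- If a classical polynomial-time test can do this, then random IQP circuits can be classically sampled in polynomial time, to any inverse-polynomial statistical distance. No assumption is used.
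- Under the Bremner–Montanaro–Shepherd conjecture, on which the advantage of these circuits already rests, the task is #**P**-hard under quantum reductions. The **PP** upper bound is then tight.
- Under the same conjecture, unlimited preprocessing of the circuit does not help a classical test, unless the polynomial hierarchy collapses.
- For a family of universal random circuits of polylogarithmic depth, an efficient classical one-sample test gives a classical sampler running in time $2^{\tilde O(\sqrt n)}$.

The proofs combine a self-corrector for output probabilities with a method that uses the test to compress a classical description of a quantum state without amplifying its error.

## 1 Introduction

Suppose that a device is given a random quantum circuit and returns a list of strings. Can we check efficiently that the strings came from the circuit? The tests used in practice, such as cross-entropy benchmarking, compute output probabilities, and the known ways of doing so take exponential time. A test does not obviously need these probabilities, however. It could use some faint statistic that is easy to compute and far too weak for simulation. Such statistics do distinguish BosonSampling from the uniform distribution [AA14].

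Cavalar, Goldin, Gray, Hiroka and Morimae [CGG+25] formalized verification against efficient adversaries. They showed that polynomially many samples and a **PP** oracle always suffice. They also showed that if QEFID pairs exist, then *some* quantumly samplable distribution cannot be verified. Their open problem asks whether *every* quantumly samplable distribution of high entropy is classically indistinguishable from a classically samplable one. For quantum advantage, the important case is the following.

*Can the distributions proposed for quantum advantage be both hard to sample and easy to check?*

**Random IQP circuits.** We answer this question for the degree-3 ensemble of Bremner, Montanaro and Shepherd [BMS16]. Let $f:\mathbb F_2^n\to\mathbb F_2$ be a uniformly random polynomial of degree at most three. The circuit applies Hadamard gates, the phase $(-1)^{f(z)}$, and Hadamard gates again. Its output distribution is

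$$\mathcal D_f(x)=2^{-n}a_f(x)^2,\qquad a_f(x):=2^{-n/2}\sum_z(-1)^{f(z)+x\cdot z}.$$

We write $\mathsf{IQP}$ for the distribution of $(f,x)$ with $x\leftarrow\mathcal D_f$. The hardness of sampling from $\mathcal D_f$ rests on the *BMS conjecture*, which says that approximating $a_f(0)^2$ is #**P**-hard on average (Conjecture 2.3).

Consider an algorithm that receives polynomially many random circuits, with polynomially many strings for each. We say that it *detects IQP* if it distinguishes true samples from uniform strings with advantage $1/\mathrm{poly}(n)$, for all sufficiently large $n$. Any verifier must be able to do at least this.

### 1.1 Our Contributions

We obtain three results.

1. Detecting IQP classically is equivalent to estimating its amplitudes classically, and it implies a classical sampler.
2. Under the BMS conjecture, detecting IQP is #**P**-hard, and it remains hard for classical tests with preprocessing.
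3. A subexponential version of the first result holds for one-sample tests on a family of universal circuits.

We now state them precisely.

**Verification implies simulation.** Our main theorem is unconditional.

**Theorem 1.1.** *Suppose that a PPT algorithm detects IQP. Then there is a classical randomized algorithm that, given $f$ and $\eta>0$, runs in time $\mathrm{poly}(n,1/\eta)$ and does the following.*

1. *It outputs a Boolean circuit computing a real-valued function $S$ with $\mathbb E_x(S(x)-a_f(x))^2\le\eta^2$, except with probability $\eta$ over $f$ and its coins.*
2. *It samples from a distribution whose statistical distance from $\mathcal D_f$ is at most $\eta$ on average over $f$.*

*Conversely, an algorithm satisfying the first item gives a PPT algorithm that detects IQP.*

A quantum advantage sampler (QAS) [MSY25] is a QPT sampler for which there is a polynomial $q$ such that every PPT sampler is $1/q(n)$-far from it for infinitely many $n$.

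**Corollary 1.2.** *If $\mathsf{IQP}$ is a QAS, then no PPT algorithm detects IQP. In particular, $\mathsf{IQP}$ is then not selectively-verifiable by a PPT algorithm, even against classical adversaries.*

So if this distribution exhibits quantum advantage at all, the open problem of [CGG+25] has a positive answer for it, with indistinguishability holding for infinitely many $n$. The classical distribution that imitates it is the uniform one.

**Lower bounds from the conjecture behind quantum advantage.** Item 1 below also covers quantum tests and tests with oracles. Item 2 covers classical tests that depend on the circuit in an arbitrary way.

**Theorem 1.3.** *Assume the BMS conjecture.*

1. *For any oracle $O$, if a QPT algorithm with oracle $O$ detects IQP, then $\mathbf P^{\#\mathbf P}\subseteq\mathbf{BQP}^O$.*
2. *Suppose that the polynomial hierarchy does not collapse, and let $q$ be a polynomial. Then for infinitely many $n$, the following holds for at least a $1-1/q(n)$ fraction of $f$: no Boolean circuit of size $q(n)$ distinguishes $\mathcal D_f^{\otimes q(n)}$ from uniform with advantage $1/q(n)$.*

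Item 1 matches the upper bound of [CGG+25, Theorem 1.2]. Under the conjecture, $\mathsf{IQP}$ has a QPT verifier if and only if $\mathbf{BQP}=\mathbf{PP}$.

**Universal random circuits.** A weaker form of Theorem 1.1 holds without commuting gates. Divide $n$ qubits into blocks of $\lceil\log^2n\rceil$ qubits. Consider any connected architecture with $n\cdot\mathrm{polylog}(n)$ or fewer gates, each acting on two blocks. Each gate is a uniformly random Clifford operation followed by a $T$ gate on each of its qubits.

**Theorem 1.4.** *Suppose that a PPT algorithm, given such a circuit, distinguishes one sample from a uniform string with inverse-polynomial advantage. Then these circuits can be classically sampled, to any inverse-polynomial average error, in time $2^{\sqrt n\cdot\mathrm{polylog}(n)}$.*

### 1.2 Technical Overview

**Self-correction.** A hybrid argument turns a test into a bounded function $F$ on cubic polynomials that has inverse-polynomial correlation with $\Phi(f):=a_f(0)^2-1$. Consider the random walk that adds to $f$ a product of three random affine functions. The function $\Phi$ is an eigenfunction of this walk with eigenvalue $9/16$. After we average $F$ over the symmetries of the ensemble, every other nonconstant component of $F$ has eigenvalue at most $15/32$. Hence $O(\log n)$ steps make the other components small relative to $\Phi$, while shrinking $\Phi$ only by a polynomial factor. This yields accurate estimates of output probabilities.

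**Where do the samples come from?** The reduction must feed the test with true samples of the neighboring circuits. A quantum reduction can do this, but for a classical reduction it is circular.

We therefore build $f$ a little at a time, and we keep a classical circuit that approximates the current amplitudes. This circuit lets us sample approximately from all neighboring circuits. Each update multiplies its size by a constant, so it must be compressed after every update. We use the test for the compression.

**Controlling the error.** We cannot use the self-corrector itself as the compressed circuit. It multiplies the error in its samples by a polynomial factor, and there are polynomially many rounds.

Instead, we use the test only to produce a list of small circuits such that some bounded linear combination of them is very close to the true amplitudes. We then project the current approximation onto the convex set of these combinations. The projection does not expand distances, and the updates are isometries. Errors therefore add up and are never multiplied.

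For this to work, the list must be *more* accurate than the samples that produced it. We achieve this by replacing a few samples with uniform strings. Outside an event of arbitrarily small inverse-polynomial probability, every tuple of true samples then appears with at least an inverse-polynomial fraction of its correct probability. The correcting weights are unknown, but we only need them to exist. A phase-retrieval step then converts lists for probabilities into a list for amplitudes.

### 1.3 Related Works

**Verification and simulation.** The closest work is that of Stilck França and García-Patrón [SG22], which applies to approximate 2-designs. Suppose that an efficient witness function is available against each member of an adaptively chosen sequence of mock distributions. They then obtain a sampler with error $\eta$ and overhead $e^{O(1/\eta)}$. From a witness against the uniform distribution alone, they obtain a spoofer for heavy output generation. Their tests average a score over single samples. For the IQP ensemble, Theorem 1.1 needs only a test against the uniform distribution, allows any joint processing of the samples, and gives a full simulation in time polynomial in $1/\eta$.

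Dunjko [Dun26] discusses when classical benchmarking implies classical reproduction. Ponce et al. [PBL+26] show that the peaks of peaked IQP circuits can be found classically.

**Hardness of verification.** Hangleiter et al. [HKEG19] prove sample lower bounds against adversaries that need not be efficient. Chia et al. [CFSY23] and [CGG+25] relate verification to cryptographic primitives. Khurana and Tomer [KT25] build one-way puzzles from conjectures such as that of [BMS16]. Theorem 1.3 shows that the IQP samples are themselves pseudorandom. Hardness of weak prediction and of distinguishing is taken as an assumption for other random circuits in [AG20, AH23]. Our results do not apply to interactive protocols [CLLW22] or to circuits drawn with planted structure [SB09].

**Techniques.** Our random walk is a version of the short code graph of Barak et al. [BGH+15], whose spectrum is governed by Reed–Muller testing [BKS+10]. We prove the particular gap that we need directly. Alternating a downward self-reduction with learning from a distinguisher is the strategy of Impagliazzo and Wigderson [IW01]. Their functions are computed exactly, so the accumulation of error does not arise there. Section 6 uses Pauli paths [AGL+23], the identity/swap expansion of second moments [DHB22], and Chebyshev approximations to ground-state projectors [AKLV13].

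### 1.4 Open Problems

The problem of [CGG+25] remains open for general distributions, and we do not prove the BMS conjecture. The most interesting next case is the one used in current experiments.

*Does distinguishing a deep two-dimensional circuit of Haar-random two-qubit gates from uniform noise imply a faster classical simulation?*

Our proof of Theorem 1.4 needs large blocks. Our proof of Theorem 1.1 needs affine symmetry, which the Ising ensemble of [BMS16] lacks.

## 2 Preliminaries

### 2.1 Notations

We write $\Delta$ for statistical distance and $\mathcal U$ for the uniform distribution. Norms and inner products of real functions are taken with respect to the uniform probability measure. Both $\|\cdot\|$ and $\mathrm{dist}$ refer to $L^2$. We put $\ell_y(z):=y\cdot z$ and $u^y(x):=u(x+y)$.

Our classical algorithms have a parameter $N$, which exceeds a sufficiently large absolute constant. Real numbers are rounded to $N$ bits, and elementary distributions are sampled with error $2^{-N}$. These errors are multiplied by at most $N^{O(1)}$, and we ignore them.

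### 2.2 IQP Circuits

Let $\mathcal P_m$ be the space of functions $\mathbb F_2^m\to\mathbb F_2$ of degree at most three. For $f\in\mathcal P_m$, put $p_f:=a_f^2$ and

$$\Phi(f):=p_f(0)-1=2^{-m}\sum_{z\ne z'}(-1)^{f(z)+f(z')}.\tag{1}$$

We have $a_f^y=a_{f+\ell_y}$. By Parseval's identity, $\langle a_f,a_f^y\rangle=\mathbf 1[y=0]$.

For $g\in\mathcal P_m$, define

$$U_gu:=\sum_y\hat g(y)u^y,\qquad \hat g(y):=\mathbb E_z(-1)^{g(z)+y\cdot z}.$$

This is multiplication by $(-1)^g$ in the Fourier domain. Hence $U_g$ is an isometry and $U_ga_f=a_{f+g}$. If $g$ is a sum of $k$ products of three affine functions, then the sum has at most $8^k$ nonzero terms. They can be listed in time $2^{O(k)}\mathrm{poly}(m)$.

We call $f$ *flat* if $\|p_f\|^2\le4$.

**Lemma 2.1.** *Let $f\leftarrow\mathcal P_m$. Then $\sigma^2:=\mathbb E\,\Phi(f)^2\in[1,2]$, $\mathbb E\|p_f\|^2\le3$, and $\mathbb E|\Phi(f)|\ge1/11$. The probability that $f$ is not flat is at most $24\cdot2^{-m}$.*

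*Proof.* The dual of the third-order Reed–Muller code has no nonzero word of weight below 16. So the values of $f$ at any eight distinct points are independent and uniform.

By (1), $\sigma^2=2-2^{1-m}$, and $\mathbb E\|p_f\|^2=1+\sigma^2\le 3$. Counting pairings gives $\mathbb E\,a_f(0)^8\le105$, so $\mathbb E\,\Phi^4\le106$. Hölder's inequality gives $\mathbb E|\Phi|\ge\sigma^3/\sqrt{106}\ge1/11$.

Finally,

$$\|p_f\|^2=4^{-m}\sum_{z_1+z_2+z_3+z_4=0}(-1)^{\sum_i f(z_i)}=3-2^{1-m}+24\cdot4^{-m}\sum_{V}(-1)^{\sum_{z\in V}f(z)},$$

where $V$ ranges over the at most $8^m/24$ affine planes. The terms of the last sum are orthonormal. Hence the variance is at most $24\cdot 2^{-m}$, and Chebyshev's inequality applies. □

### 2.3 Tests and Verification

**Definition 2.2 (Tests).** *An $(r,s)$-test at length $n$ receives independent $f_1,\dots,f_r\leftarrow\mathcal P_n$ and strings $x_{ij}$ for $i\in[r]$, $j\in[s]$. Its advantage is the absolute difference between its acceptance probabilities for independent $x_{ij}\leftarrow\mathcal D_{f_i}$ and for independent $x_{ij}\leftarrow\mathcal U$. An algorithm detects IQP if, for some polynomials $r,s,q$, it is an $(r(n),s(n))$-test of advantage at least $1/q(n)$ for all sufficiently large $n$.*

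A selective verifier [CGG+25, Definition 4.1] receives polynomially many independent samples. It accepts true samples with probability $1-n^{-c}$. It accepts with probability at most $n^{-c}$ any adversary that runs within a prescribed polynomial time and is at least a prescribed distance from the target.

The classical adversary that outputs $(f,u)$ with $u\leftarrow\mathcal U$ is at distance $\mathbb E|\Phi|/2\ge1/22$ from $\mathsf{IQP}$. So a selective verifier for $\mathsf{IQP}$ detects IQP, and Corollary 1.2 follows from Theorem 1.1.

**Conjecture 2.3 ([BMS16, Conjecture 3]).** *It is #**P**-hard to approximate $p_f(0)$ within multiplicative error $1/4+o(1)$ on a $1/24$ fraction of $f\in\mathcal P_n$.*

Here hardness means that a PPT reduction solves #**P** given any oracle with this guarantee.

### 2.4 Evaluators

An *evaluator of size $\Sigma$* is a Boolean circuit with at most $\Sigma$ gates that computes a function $\mathbb F_2^m\to[-\Sigma,\Sigma]$ in binary notation. A *list* $L$ is a finite sequence of evaluators with values in $[-1,1]$, possibly with repetitions. It defines the compact convex set

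$$Z(L):=\Big\{\sum_{\phi\in L}c_\phi\phi:\ c_\phi\in[-1,1]\Big\}.$$

Concatenating two lists adds the corresponding sets.

**Lemma 2.4 (Regression).** *Let $t$ be an evaluator, $L$ a list, and $\zeta>0$. In time polynomial in their sizes and $1/\zeta$, one can find $S\in Z(L)$ that minimizes $\|t-S\|^2$ up to an additive $\zeta$, except with probability $\zeta$. The same holds for $\|t-S\|_1$.*

*Proof.* The loss at each point is polynomially bounded and polynomially Lipschitz in the coefficients. By Hoeffding's inequality and a union bound over a grid, polynomially many uniform points estimate the loss of every member of $Z(L)$ within $\zeta/3$. The empirical loss can be minimized by convex programming. □

**Lemma 2.5 (Projection).** *Let $Z$ be a compact convex set of functions, and let $S\in Z$ satisfy $\|t-S\|^2\le\mathrm{dist}(t,Z)^2+\zeta$. Then for every function $a$,*

$$\|S-a\|\le\|t-a\|+\mathrm{dist}(a,Z)+\sqrt\zeta.$$

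*Proof.* Let $\Pi$ be the nearest-point map onto $Z$. Convexity gives $\|t-S\|^2\ge\|t-\Pi t\|^2+\|S-\Pi t\|^2$ and $\|\Pi t-\Pi a\|\le\|t-a\|$. Apply the triangle inequality along $S,\Pi t,\Pi a,a$. □

**Lemma 2.6 (Sampling).** *Let $f$ be flat, and let $t$ be an evaluator with $\|t-a_f\|\le N^{-12}$. Using $N^5$ evaluations of $t$, one can sample within distance $N^{-3}/2$ of $\mathcal D_f$.*

*Proof.* Put $v:=\min(t^2,N^4)$. Since $(p-N^4)_+\le p^2/N^4$,

$$\|v-p_f\|_1\le\|t-a_f\|\,\|t+a_f\|+\|p_f\|^2N^{-4}\le5N^{-4}.$$

The distribution proportional to $v$ is within $\|v-p_f\|_1$ of $\mathcal D_f$. To sample it, draw $x\leftarrow\mathcal U$ and accept with probability $v(x)/N^4$. All of $N^5$ trials fail with probability at most $e^{-N/2}$, and in that case we output $0$. □

## 3 Self-Correction of Output Probabilities

This section turns any test into an estimator for output probabilities, provided that true samples are available.

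**Theorem 3.1.** *Suppose that we have access to an $(r,s)$-test of advantage at least $\delta$ at length $n$, and to samples from $\mathcal D_h$ for any $h\in\mathcal P_n$ of our choice. Then $p_f(0)$ can be estimated within $\eta$ in time $\mathrm{poly}(n,r,s,1/\delta,1/\eta)$, except with probability $\eta$ over $f\leftarrow\mathcal P_n$ and the coins.*

### 3.1 Predictors

A *predictor* at length $m$ is a randomized procedure $W(f,X,x)\in\{0,1\}$, where $X$ is a tuple of $s\ge1$ strings. Let $w(f,x)$ be its acceptance probability when $X\leftarrow\mathcal D_f^{\otimes s}$. Its *bias* is

$$\beta:=\mathbb E_f\langle w(f,\cdot),\,p_f-1\rangle.$$

This is the difference between its acceptance probabilities for $x\leftarrow\mathcal D_f$ and for $x\leftarrow\mathcal U$.

**From tests to predictors.** Let $T$ be an $(r,s)$-test of advantage $\delta$. A *context* consists of a uniform position $(i,j)\in[r]\times[s]$, random polynomials $f_{i'}$ for $i'\ne i$, and $s$ strings for each of these. The strings are true samples for $i'<i$ and uniform for $i'>i$.

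The predictor of a context runs $T$ on that context, with $f_i=f$ and with the strings $X_1,\dots,X_{j-1},x,u_{j+1},\dots,u_s$ for $f_i$. Here the $u$'s are uniform. The hybrids telescope, so

$$\big|\mathbb E_{\text{context}}[\beta]\big|=\delta/(rs).\tag{2}$$

**Symmetrization.** Given $W$, define $W^{\rm sym}(f,X,x)$ as follows.

1. Choose a uniform invertible matrix $A$, uniform $b,v\in\mathbb F_2^m$, and a uniform bit $c$.
2. Put $f'(z):=f(Az+b)+\ell_v(z)+c$ and $\psi(x):=A^{\top}x+v$.
3. Output $W(f',\psi(X),\psi(x))$, where $\psi$ is applied to each entry of $X$.

**Lemma 3.2.** *There is a function $F:\mathcal P_m\to[0,1]$ such that $W^{\rm sym}(f,X,x)$ accepts with probability $F(f+\ell_x)$ when $X\leftarrow\mathcal D_f^{\otimes s}$. It is invariant under invertible affine substitutions and under adding the constant $1$. It satisfies $\langle F,\Phi\rangle=\beta$.*

*Proof.* Define $F(h):=\mathbb E_{A,b,c,u}\,w\big(h(Az+b)+\ell_u+c,\ u\big)$. This function has the stated invariances.

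A change of variables gives $p_{f'}(\psi(x))=p_f(x)$, so $\psi(X)$ is distributed as $\mathcal D_{f'}^{\otimes s}$. Put $u=\psi(x)$ and $h=f+\ell_x$. Then $f'=h(Az+b)+\ell_u+(c+x\cdot b)$, so the acceptance probability is $F(h)$.

Finally, for uniform $h$, the polynomial $h':=h(Az+b)+\ell_u+c$ is uniform and independent of $u$, and $\Phi(h)=p_{h'}(u)-1$. Hence $\langle F,\Phi\rangle=\beta$. □

### 3.2 The Spectral Gap

Let $\nu_k$ be the distribution of a sum of $k$ products $\ell\ell'\ell''$, where all factors are independent uniform affine functions. Define

$$(KF)(h):=\mathbb E_{g\leftarrow\nu_1}F(h+g).$$

Each linear functional $\xi:\mathcal P_m\to\mathbb F_2$ gives a character $(-1)^{\xi(h)}$. This character is an eigenfunction of $K$ with eigenvalue $\lambda_\xi=\mathbb E(-1)^{\xi(\ell\ell'\ell'')}$. We call $\xi$ a *pair* if $\xi(h)=h(z)+h(z')$ for some $z\neq z'$.

**Lemma 3.3.** *If $\xi$ is a pair, then $\lambda_\xi=9/16$. If $\xi(1)=0$ and $\xi$ is neither zero nor a pair, then $0\le\lambda_\xi\le15/32$.*

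*Proof.* The values of $\ell\ell'\ell''$ at two distinct points are independent, and each equals $1$ with probability $1/8$. So a pair has eigenvalue $(3/4)^2$.

For general $\xi$, consider the symmetric bilinear forms $M_\ell(\ell',\ell''):=\xi(\ell\ell'\ell'')$. Then $\lambda_\xi=\mathbb E_\ell\,2^{-\operatorname{rank}M_\ell}\ge0$. The map $\ell\mapsto M_\ell$ is linear. Let $V$ be its kernel and $\rho$ its rank.

Suppose first that $\rho\ge3$. A symmetric form of rank one over $\mathbb F_2$ is $u\otimes u$, and the sum of two such forms has rank zero or two. Translating by a fixed rank-one form in the image shows that at most half of the image has rank one. At most an eighth of the image is zero. Therefore

$$\lambda_\xi\le\frac14+\frac34\cdot\frac18+\frac14\cdot\frac12=\frac{15}{32}.$$

Now suppose that $\rho\le2$ and $\xi(1)=0$. We show that $\xi$ is zero or a pair. Products of three affine functions span $\mathcal P_m$, and $\xi$ vanishes on every such product that has a factor in $V$.

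- Suppose that $1\in V$. Then $\xi$ vanishes on products of two affine functions. Choose $\ell,\ell'$ that span the affine functions modulo $V$. Since $\ell^2=\ell$ and $\ell'^2=\ell'$, every product of three members of $\{\ell,\ell'\}$ is a product of two. Hence $\xi=0$.
- Suppose that $1\notin V$. Then $V$ is the set of affine functions vanishing on an affine subspace of size $2^{\rho-1}$. If $\rho=1$, then $\xi$ is determined by $\xi(1)$, so it is zero. Otherwise let the subspace be $\{z,z'\}$, and choose $\ell$ with $\ell(z)\ne\ell(z')$. The functionals $\xi$ and $h\mapsto\xi(\ell)(h(z)+h(z'))$ agree on $1$, on $\ell$, and on all products with a factor in $V$. So they are equal. □

**Lemma 3.4 (Self-correction).** *Let $F$ be as in Lemma 3.2, with $\beta\ne0$. Put $\mu:=\mathbb EF$ and $\Lambda:=(\sigma^2/\beta)(16/9)^k$. Then*

$$\big\|\Lambda(K^kF-\mu)-\Phi\big\|\le\frac2{|\beta|}\Big(\frac56\Big)^k.$$

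*Proof.* Since $F(h+1)=F(h)$, only characters with $\xi(1)=0$ occur in $F$. The affine group is transitive on pairs of distinct points, so all pairs have the same coefficient. By (1),

$$F=\mu+(\beta/\sigma^2)\Phi+F',$$

where $\|F'\|\le1$ and $F'$ contains neither the trivial character nor any pair. By Lemma 3.3, $K^k\Phi=(9/16)^k\Phi$ and $\|K^kF'\|\le(15/32)^k$. The bound follows because $(15/32)/(9/16)=5/6$. □

*Proof of Theorem 3.1.* Use the predictor that draws a fresh context on each call. By (2), $|\beta|\ge\delta/(rs)$. Choose $k=O(\log(2rs/\delta\eta))$ so that the bound in Lemma 3.4 is at most $\eta^2/4$. Then $1+\Lambda(K^kF(f)-\mu)$ is within $\eta/2$ of $p_f(0)$, except with probability $\eta/2$.

The numbers $K^kF(f)=\mathbb E_{g\leftarrow\nu_k}F(f+g)$ and $\mu$ are acceptance probabilities of experiments that we can run. The number $\beta$ is a difference of two such probabilities. Both $|\Lambda|$ and $1/|\beta|$ are polynomially bounded, so polynomially many runs estimate all three numbers accurately enough. □

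## 4 Classical Simulation from Verification

In this section we remove the need for true samples and prove Theorem 1.1.

**Notations.** Put

$$\epsilon:=N^{-12},\qquad\gamma:=N^{-15},\qquad\tau:=N^{-22},\qquad m_0:=\lceil c_0\log_2N\rceil,$$

where $c_0$ is an absolute constant fixed in the proof of Claim 4.2.

A predictor is *$N$-bounded* if $s\le N$, $|\beta|\ge1/N$, and the function $x\mapsto W(f,X,x)$ has a circuit of size $N$ for every choice of $f$, $X$ and the coins. An algorithm that is *given* the predictor can obtain this circuit for any $f$ and $X$, with fresh coins.

### 4.1 The Compression Lemma

Throughout this subsection, $m_0\le m\le N$, and an $N$-bounded predictor at length $m$ is given. The input consists of a uniform $f\in\mathcal P_m$ and an evaluator $t$, *which may be correlated with $f$ in any way*. All coins used below are independent of $(f,t)$. We write $a:=a_f$, and $G$ denotes the event $\|t-a\|\le\epsilon$.

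*Efficiently* means in time polynomial in $N$ and the size of $t$. *Small* means of total size $N^{O(1)}$, with a bound that does not depend on $t$.

**Lemma 4.1 (Compression).** *One can efficiently compute a small evaluator $S$ such that*

$$\Pr\big[G\text{ and }\|S-a\|>\|t-a\|+\gamma\big]\le N^{-6}.$$

The lemma rests on three claims, whose proofs come after it. The lists in the first two claims have error $O(\tau)$, although $t$ may have the much larger error $\epsilon$.

**Claim 4.2 (Probabilities).** *One can efficiently compute a small list $L$ with $\mathbb E[\mathbf 1_G\cdot\mathrm{dist}(p_f,Z(L))]\le\tau$.*

**Claim 4.3 (Products).** *For every $y\in\mathbb F_2^m$, one can efficiently compute a small list $L_y$ with $\mathbb E[\mathbf 1_G\cdot\mathrm{dist}(aa^y,Z(L_y))]\le7\tau$.*

**Claim 4.4 (Signs).** *One can efficiently compute a small evaluator $B$ with values in $\{\pm1\}$ such that $\Pr[G\text{ and }|\langle a,B\rangle|<1/4]=O(N^{-7})$.*

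*Proof of Lemma 4.1.*

**Construction:**

1. Compute $B$ by Claim 4.4.
2. Choose $J=\tau^{-2}$ uniform strings $y_1,\dots,y_J$. Compute the lists $L_{y_i}$ by Claim 4.3.
3. Let $L^*$ consist of the functions $\phi\cdot B^{y_i}$ for $i\in[J]$ and $\phi\in L_{y_i}$.
4. Apply Lemma 2.4 to $t$ and $L^*$, with squared loss and $\zeta=\gamma^2/4$. Output the result $S$.

The output is small because $L^*$ is small.

**Correctness:** For every $x$,

$$\mathbb E_y\big[a(x)a(x+y)B(x+y)\big]=\langle a,B\rangle\,a(x).$$

Moreover, $\mathbb E_y\|aa^yB^y\|^2=1$. Hence the average $\frac1J\sum_iaa^{y_i}B^{y_i}$ has expected distance at most $J^{-1/2}=\tau$ from $\langle a,B\rangle a$.

Let $G'$ be the event that $G$ holds and $|\langle a,B\rangle|\ge1/4$. In the average, replace each $aa^{y_i}$ by its nearest point in $Z(L_{y_i})$, and then divide by $\langle a,B\rangle$. On $G'$ the result lies in $Z(L^*)$, because $4/J\le1$. Multiplication by $B^{y_i}$ preserves norms, so

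$$\mathbb E\big[\mathbf 1_{G'}\cdot\mathrm{dist}(a,Z(L^*))\big]\le4(\tau+7\tau)=32\tau.$$

By Markov's inequality, the probability that $G'$ holds and this distance exceeds $\gamma/2$ is at most $64N^{-7}$. If the distance is at most $\gamma/2$ and the regression succeeds, then Lemma 2.5 gives $\|S-a\|\le\|t-a\|+\gamma$. The total failure probability is $O(N^{-7})\le N^{-6}$. □

*Proof of Claim 4.2.*

**Parameters:** Let $k$ be the least integer with $2N(5/6)^k\le\tau/3$. The number $\Lambda$ of Lemma 3.4 satisfies

$$|\Lambda|\le\Lambda_0:=\lceil2N(16/9)^k\rceil=N^{O(1)}.$$

Fix an absolute integer constant $j\ge3$ with $N^{-j}\le\tau/(9\Lambda_0)$. Put $c_0:=j+1$, so that $24\cdot2^{-m}\le N^{-j}$. Finally, put

$$R:=4N^{j+1},\qquad\Theta:=6(2NR)^j,\qquad J:=(3\Lambda_0\Theta/\tau)^2.$$

All three numbers are $N^{O(1)}$.

For $g\leftarrow\nu_k$, let $\widetilde{\mathcal D}_g$ be the output distribution of the sampler of Lemma 2.6, run on $U_gt$. One evaluation of $U_gt$ takes at most $8^k=N^{O(1)}$ evaluations of $t$. Define

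$$\mathcal Q_g:=\Big(1-\frac1{2s}\Big)\widetilde{\mathcal D}_g+\frac1{2s}\,\mathcal U.$$

**Construction:**

1. For each $i\in[J]$, independently draw $g_i\leftarrow\nu_k$ and a tuple $X^{(i)}\leftarrow\mathcal Q_{g_i}^{\otimes s}$.
2. Let $\phi_i$ be the circuit $x\mapsto W^{\rm sym}(f+g_i,X^{(i)},x)$, with fresh coins fixed.
3. Output $\phi_1,\dots,\phi_J$ together with $\Lambda_0+1$ copies of the constant $1$.

The circuits $\phi_i$ do not call $t$, so the list is small.

**Correctness:** Fix $f,t,g$, and put $h=f+g$. Suppose that $G$ holds and that $h$ is flat. Since $U_g$ is an isometry, Lemma 2.6 gives $\Delta(\mathcal D_h,\widetilde{\mathcal D}_g)\le N^{-3}/2$.

Call $x$ *deficient* if $\mathcal D_h(x)>(1+1/s)\widetilde{\mathcal D}_g(x)$. A deficient $x$ satisfies $\mathcal D_h(x)-\widetilde{\mathcal D}_g(x)>\mathcal D_h(x)/(s+1)$. So the deficient strings have $\mathcal D_h$-mass at most $(s+1)N^{-3}/2\le N^{-2}$. The strings with $p_h(x)>R$ have $\mathcal D_h$-mass at most $\|p_h\|^2/R\le4/R$.

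Call a tuple $X$ *tame* if at most $j$ of its entries are deficient and every entry has $p_h\le R$. Then

$$\Pr_{X\leftarrow\mathcal D_h^{\otimes s}}[X\text{ is not tame}]\le(sN^{-2})^{j+1}+4s/R\le2N^{-j}.\tag{3}$$

For a tame tuple, we use the uniform part of $\mathcal Q_g$ on the deficient entries and the other part on the remaining entries. This gives

$$\frac{\mathcal D_h^{\otimes s}(X)}{\mathcal Q_g^{\otimes s}(X)}\le\Big(\frac{1+1/s}{1-1/(2s)}\Big)^s(2sR)^j\le\Theta.\tag{4}$$

Let $\theta(g,X)$ be the ratio in (4) if $f+g$ is flat and $X$ is tame, and let it be zero otherwise. It is used only in the analysis. On the event $G$, define

$$v_0(x):=1-\Lambda\mu+\Lambda\,K^kF(f+\ell_x),\qquad v_2:=1-\Lambda\mu+\frac\Lambda J\sum_{i=1}^J\theta(g_i,X^{(i)})\,\phi_i,$$

and let $v_1$ be the expectation of $v_2$ given $(f,t)$. Since $\Lambda_0\Theta\le J$ and $|1-\Lambda\mu|\le\Lambda_0+1$, we have $v_2\in Z(L)$. We bound three distances.

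- The polynomial $f+\ell_x$ is uniform, and $p_f(x)=1+\Phi(f+\ell_x)$. Lemma 3.4 therefore gives $\mathbb E[\mathbf 1_G\|p_f-v_0\|]\le\tau/3$.
- By Lemma 3.2, $K^kF(f+\ell_x)$ is the mean of $W^{\rm sym}(f+g,X,x)$ over $g\leftarrow\nu_k$ and $X\leftarrow\mathcal D_{f+g}^{\otimes s}$. The mean of $\theta\phi_i(x)$ is the same expectation, restricted to flat $f+g$ and tame $X$. The polynomial $f+g$ is uniform. So Lemma 2.1 and (3) give $\mathbb E[\mathbf 1_G\|v_0-v_1\|]\le3\Lambda_0N^{-j}\le\tau/3$.
- Given $(f,t)$, the terms $\theta\phi_i$ are independent, and by (4) they lie in $[0,\Theta]$. Hence $\mathbb E[\mathbf 1_G\|v_1-v_2\|]\le\Lambda_0\Theta/\sqrt J=\tau/3$.

The claim follows by the triangle inequality. □

*Proof of Claim 4.3.* For all $y,y'$, expanding $(-1)^{\ell_y\ell_{y'}}$ gives

$$a_{f+\ell_y\ell_{y'}}=\tfrac12\big(a+a^y+a^{y'}-a^{y+y'}\big).$$

Fix $x$ and $y$, and let $y'$ be uniform. Then $a(x+y')-a(x+y+y')$ has mean zero and second moment $2-2\langle a,a^y\rangle=2\cdot\mathbf 1[y\ne0]$. Squaring and averaging gives

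$$aa^y=2\,\mathbb E_{y'}\big[p_{f+\ell_y\ell_{y'}}\big]-\tfrac12p_f-\tfrac12p_{f+\ell_y}-\mathbf 1[y\ne0].\tag{5}$$

Replace the expectation in (5) by an average over $\tau^{-2}$ uniform strings $y'$. By Lemma 2.1, this causes an expected error of at most $2\sqrt3\,\tau$.

Each polynomial that now appears has the form $f+g$, where $g$ is a product of at most two linear functions and is independent of $f$. It is therefore uniform, and $\|U_gt-a_{f+g}\|=\|t-a\|$. Apply Claim 4.2 to each pair $(f+g,U_gt)$. Let $L_y$ be the concatenation of the resulting lists and the constant $1$.

The coefficients of the functions $p_{f+g}$ have absolute value at most $1$, and their absolute values sum to $3$. The expected error on $G$ is thus at most $(2\sqrt3+3)\tau\le7\tau$. □

*Proof of Claim 4.4.* We propagate a sign along a path in the hypercube, using only points where $|a|$ is large.

**Construction:**

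1. Put $y_0:=0$, and choose $y_1,\dots,y_N$ uniformly. Let $Y$ consist of all $y_i+y_{i'}+e$ with $0\le i,i'\le N$, where $e$ has Hamming weight at most one. Thus $|Y|=O(N^3)$.
2. For each $y\in Y$, compute $L_y$. Apply Lemma 2.4 to $tt^y$ and $L_y$, with $L^1$ loss and $\zeta=\epsilon$. Call the result $\kappa_y$.
3. For $u+u'\in Y$, write $\kappa(u,u'):=\kappa_{u+u'}(u)$. Let $\pi(u)$ be the first point among $u+y_0,\dots,u+y_N$ that maximizes $\kappa_0$.
4. Choose a uniform $o\in\mathbb F_2^m$. For an input $x$, let $u_i$ agree with $x$ in its first $i$ coordinates and with $o$ in the others. Thus $u_0=o$ and $u_m=x$. Output the circuit

$$B(x):=\operatorname{sgn}\kappa\big(x,\pi(x)\big)\cdot\prod_{i=1}^m\operatorname{sgn}\kappa\big(\pi(u_{i-1}),\pi(u_i)\big),$$

where $\operatorname{sgn}0:=1$. The circuit calls only the $\kappa_y$, so it is small.

**Correctness:** Let $G''$ be the event that $G$ holds and $f$ is flat. On $G$, the Cauchy–Schwarz inequality gives $\|tt^y-aa^y\|_1\le3\epsilon$. So if the regression succeeds,

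$$\|\kappa_y-aa^y\|_1\le7\epsilon+\mathrm{dist}(aa^y,Z(L_y)).$$

Fix $y_1,\dots,y_N$ and $y\in Y$. By Claim 4.3 and Markov's inequality, an independent uniform point $u$ satisfies

$$\Pr\big[G\text{ and }|\kappa_y(u)-a(u)a(u+y)|>1/100\big]=O(\epsilon).\tag{6}$$

Call $u$ *sound* if both of the following hold.

- For every $y\in Y$, the function $\kappa_y$ is within $1/100$ of $aa^y$ at each of $u+y_0,\dots,u+y_N$.
- We have $p_f(u+y_i)\ge1/2$ for some $i$.

If $f$ is flat, the Paley–Zygmund inequality gives $\Pr_x[p_f(x)\ge1/2]\ge1/16$. Together with (6), this shows that for uniform $u$,

$$\Pr[G''\text{ and }u\text{ is not sound}]\le O(N^4\epsilon)+(15/16)^N=O(N^{-8}).$$

For uniform $x$ and $o$, each $u_i$ is uniform. Call $x$ *bad* if some $u_i$ on its path is not sound. By a union bound and Markov's inequality, the probability that $G''$ holds and more than a $1/400$ fraction of $x$ are bad is $O(N^{-7})$. Assume from now on that $G''$ holds and that at most this fraction is bad.

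If $u$ is sound, then $p_f(\pi(u))\ge0.48$, so $|a(\pi(u))|\ge1/2$. Suppose that $x$ is not bad and that $|a(x)|>1/50$. Then every value $\kappa(u,u')$ used in $B(x)$ has the sign of $a(u)a(u')$. The product telescopes to

$$B(x)=\varsigma\cdot\operatorname{sgn}a(x),\qquad\varsigma:=\operatorname{sgn}a(\pi(o)).$$

The sign $\varsigma$ does not depend on $x$. Hölder's inequality gives $\|a\|_1\ge1/\|p_f\|\ge1/2$. Using the Cauchy–Schwarz inequality on the bad points, we obtain

$$\varsigma\langle a,B\rangle\ge\frac12-\frac2{50}-2\sqrt{\frac1{400}}>\frac14.$$

Finally, $f$ fails to be flat with probability at most $24\cdot2^{-m_0}\le\tau$. □

### 4.2 The Simulator

The next lemma simulates length $n$ using predictors only at *smaller* lengths.

**Lemma 4.5.** *Let $m_0\le n\le N$, and suppose that $N$-bounded predictors are given at all lengths $m$ with $m_0\le m<n$. From $f\leftarrow\mathcal P_n$, one can compute in time $N^{O(1)}$ an evaluator $S$ with $\Pr[\|S-a_f\|>\epsilon]\le N^{-3}$.*

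*Proof.* Let $f_m\in\mathcal P_m$ be obtained from $f$ by setting the last $n-m$ variables to zero. Write $f_{m+1}(z,b)=f_m(z)+b\,f'_m(z)$, where $f'_m$ has degree at most two. Then

$$a_{f_{m+1}}(x,c)=\frac{a_{f_m}(x)+(-1)^c\,a_{f_m+f'_m}(x)}{\sqrt2}.\tag{7}$$

**Construction:** Let $S_{m_0}$ be the table of $a_{f_{m_0}}$, which has size $N^{O(1)}$. For $m=m_0,\dots,n-1$, do the following.

1. Apply Lemma 4.1 to $(f_m,S_m)$ to obtain $S'$. Put $h:=f_m$ and $S'':=S'$.
2. Go through the monomials of degree at most two in $m$ variables, in a fixed order. For each one:
   - Let $g$ be the monomial if it occurs in $f'_m$, and let $g=0$ otherwise.
   - Replace $h$ by $h+g$.
   - Replace $S''$ by the output of Lemma 4.1 on $(h,U_gS'')$.
3. Put $S_{m+1}(x,c):=(S'(x)+(-1)^cS''(x))/\sqrt2$.

Output $S_n$.

**Running time:** There are at most $N^3$ compressions. The input to each is the initial table or a combination of a constant number of compressed evaluators. The size of a compressed evaluator is bounded by a fixed power of $N$, whatever the input was. The total time is therefore $N^{O(1)}$.

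**Correctness:** The polynomial $f_m$ is uniform and independent of $f'_m$. So every polynomial passed to Lemma 4.1 is uniform in $\mathcal P_m$. Except with probability $N^3\cdot N^{-6}$, the failure event of that lemma never occurs. Assume that this is the case.

Applying $U_g$ preserves the error. By (7), the squared error of $S_{m+1}$ is the average of the squared errors of $S'$ and $S''$. By induction, every evaluator obtained after $i$ compressions has error at most $i\gamma\le N^3\gamma=\epsilon$. In particular, the event $G$ holds at every compression, as the induction requires. □

*Proof of Theorem 1.1.* Let $T$ detect IQP with parameters $r(m)$, $s(m)$ and advantage $\delta(m)$. Choose $N=\mathrm{poly}(n,1/\eta)$, with $N\ge\max(n,1/\eta)$, so large that the following hold for all $m$ with $m_0\le m\le n$:

- $\delta(m)/(r(m)s(m))\ge100/N$;
- $T$ is computed at length $m$ by a circuit of size $N$.

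If $n<m_0$, we compute $a_f$ by brute force. Otherwise we construct $N$-bounded predictors at lengths $m=m_0,\dots,n-1$ in turn, independently of the input $f$.

Suppose that this has been done for all lengths below $m$. By Lemmas 2.1, 2.6 and 4.5, we can generate $r$ random polynomials in $\mathcal P_m$ with $s+1$ samples each. The total statistical error is at most $3rsN^{-3}\le N^{-2}$. So we can generate contexts, and we can run the experiment that defines the bias, both with error $N^{-2}$.

By (2), a true context has $|\beta|\ge50/N$ with probability at least $50/N$. Generate $N^2$ contexts, and estimate the bias of each within $10/N$ using $N^3$ runs. Keep the context whose estimate is largest in absolute value. Except with probability $e^{-\Omega(N)}$, its predictor is $N$-bounded. This predictor is just $T$ with some inputs fixed. It does not call the earlier predictors, so the running times of the stages only add up.

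Now apply Lemma 4.5 to $f$ to obtain item 1. Lemmas 2.1 and 2.6 then give item 2, with average error $O(N^{-3})\le\eta$.

For the converse, compute $S$ from $f$, and accept $x$ if $S(x)^2\ge1$. Wherever this rule differs from the rule $p_f(x)\ge1$, we have $|p_f(x)-1|\le|p_f(x)-S(x)^2|$. The advantage is therefore at least $\mathbb E|\Phi|/2-O(\eta)\ge1/22-O(\eta)$. □

## 5 Hardness of Verification from the BMS Conjecture

We now prove Theorem 1.3. The following lemma passes from additive to multiplicative error, as in [BMS16].

**Lemma 5.1.** *Assume the BMS conjecture. Suppose that for all sufficiently large $n$, a randomized procedure estimates $p_f(0)$ within $1/100$, except with probability $1/100$ over $f$ and its coins. Then a PPT algorithm with access to this procedure solves #**P**.*

*Proof.* By Lemma 2.1 and the Paley–Zygmund inequality, $p_f(0)\ge1/2$ for at least a $1/12$ fraction of $f$. The procedure fails with probability above $1/3$ on at most a $3/100$ fraction of $f$, and $1/12-3/100>1/24$. So on a fixed set of density at least $1/24$, the median of many runs has multiplicative error at most $1/50$, except with exponentially small probability. Answer the queries of the reduction with these medians. Reuse the answer when a query is repeated, and handle small lengths by brute force. □

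*Proof of Theorem 1.3.*

**Quantum tests:** A quantum computer can sample from every $\mathcal D_h$. So item 1 follows from Theorem 3.1 and Lemma 5.1.

**Tests with preprocessing:** Suppose that the conclusion of item 2 fails for $q$. Then for all large $m$, at least a $1/q(m)$ fraction of $f\in\mathcal P_m$ have a distinguishing circuit. For each such $f$, apply a hybrid argument, fix the other samples, and negate the output if necessary. This gives a circuit $W_f$ of size $O(q(m))$ with $\langle W_f,p_f-1\rangle\ge q(m)^{-2}$. Put $W_f=0$ for the other $f$.

The predictor $W(f,X,x):=W_f(x)$ has bias at least $q(m)^{-3}$. For a suitable $N=\mathrm{poly}(n)$, it is $N$-bounded at all lengths from $m_0$ to $n$.

We may be unable to find $W_f$, so we use Lemma 4.1 only as an existence statement. Apply it with $t$ equal to the full table of $a_f$. It shows that for all but an $N^{-6}$ fraction of $f\in\mathcal P_m$, some evaluator of size $\Sigma=N^{O(1)}$ is within $\gamma$ of $a_f$. Let $Z$ be the convex hull of all circuits with $\Sigma$ gates, with outputs clipped to $[-\Sigma,\Sigma]$.

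Given an evaluator $t$ and an **NP** oracle, we can find $S\in Z$ with $\|t-S\|^2\le\mathrm{dist}(t,Z)^2+\gamma^2$ as follows.

1. Draw polynomially many uniform points. There are only $2^{N^{O(1)}}$ circuits with $\Sigma$ gates. So, except with probability $2^{-N}$, the sample estimates all inner products among $t$ and these circuits within $\gamma^2/16$. The empirical squared loss of every member of $Z$ is then accurate within $\gamma^2/4$.
2. Minimize the empirical loss with the Frank–Wolfe algorithm. After $I$ iterations its excess loss is $O(\Sigma^2/I)$, and its output is a convex combination of at most $I+1$ circuits [Jag13, Theorem 1]. Each iteration optimizes a linear function of the sampled values over all circuits with $\Sigma$ gates, which the **NP** oracle can do. Take $I=O(\Sigma^2/\gamma^2)$, so that the excess is at most $\gamma^2/2$.

The output has size $N^{O(1)}$, independently of $t$. By Lemma 2.5, it satisfies $\|S-a_f\|\le\|t-a_f\|+2\gamma$ for every non-exceptional $f$.

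Use this procedure in place of Lemma 4.1 in the proof of Lemma 4.5. We obtain a PPT algorithm with an **NP** oracle whose output is within $2\epsilon$ of $a_f$, except with probability $O(N^{-3})$. To estimate $p_h(0)$, choose $x\leftarrow\mathcal U$, run the algorithm on $f=h+\ell_x$, and output $S(x)^2$. For uniform $h$, the point $x$ is independent of $f$, so the hypothesis of Lemma 5.1 holds. Hence $\mathbf P^{\#\mathbf P}\subseteq\mathbf{BPP}^{\mathbf{NP}}$, and the polynomial hierarchy collapses by Toda's theorem [Tod91]. □

## 6 Universal Random Circuits

Let there be $b\ge2$ blocks of $k$ qubits, and put $n=bk$ and $d=2^k$. An *architecture* is a sequence of $M$ pairs of blocks that form a connected graph on all the blocks. In particular, $b\le2M$.

A random circuit $C$ places independent gates on these pairs. Each gate is drawn from an exact unitary 2-design on $2k$ qubits that can be sampled in time $\mathrm{poly}(k)$. A uniform Clifford operation followed by fixed gates is such a design. Put $p(C,x):=2^n|\langle x|C|0^n\rangle|^2$. In this section, norms are taken over random $C$ and uniform $x$.

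**Theorem 6.1.** *Let $\delta,\eta\in(0,1/10]$ and $d\ge13M/(\delta\eta)^2$. Suppose that a classical algorithm running in time $t$, given $C$, distinguishes one sample of $C$ from a uniform string with advantage at least $\delta$. Then $C$ can be classically sampled with average statistical error $O(\eta)$ in time $t\cdot d^{O(\sqrt M\log(1/\delta\eta))}$.*

Theorem 1.4 is the case $k=\lceil\log^2n\rceil$.

*Proof of Theorem 6.1.*

**Notations:** The circuit has $b$ input wires, $b$ output wires and $2M-b$ internal wires, each carrying one block. For a gate $\mathsf G$ and Pauli operators $P,P'$ on $2k$ qubits, put

$$R_{P',P}(\mathsf G):=d^{-2}\,\mathrm{Tr}(P'\mathsf GP\mathsf G^\dagger).$$

We have $R_{I,I}=1$, and $R_{P',P}=0$ if exactly one of $P,P'$ is the identity. By the 2-design property, the remaining functions $R_{P',P}$ are orthogonal, with mean zero and variance $1/(d^4-1)$.

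Expand the state in the Pauli basis before and after each gate. This writes $p$ as a sum over labelings of the wires by $k$-qubit Paulis, with diagonal labels on the input and output wires. The term of a labeling is the product of the $R_{P',P}$ over the gates and the signs $\langle x_i|A_i|x_i\rangle$ over the output wires, where $A_i$ is the label of the $i$th output wire. Distinct terms are orthogonal.

The all-identity labeling contributes $1$. Let $p^*$ be the sum of the terms in which no wire carries the identity. We use two claims, proved below.

**Claim 6.2.** *We have $1-5M/d\le\|p^*\|^2\le1$ and $\|p-1-p^*\|^2\le13M/d$.*

**Claim 6.3.** *There are commuting orthogonal projectors $E_e$, one for each wire $e$, whose product is the projector onto the span of $p^*$. Each $E_e$ is an integral operator that acts on at most two of the gates and output blocks. Its kernel is bounded by $d^{O(1)}$ and is computable in time $d^{O(1)}$.*

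**Construction:** Let $F(C,x)$ be the acceptance probability of the test. After negating the test if necessary, $\langle F,p-1\rangle\ge\delta$. By Claim 6.2, the projection of $F$ onto $p^*$ is $cp^*$ for some $c\ge\delta/2$.

Put $H:=\sum_e(I-E_e)$. By Claim 6.3, its kernel is spanned by $p^*$, and its other eigenvalues lie in $[1,4M]$. A rescaled Chebyshev polynomial $Q$ of degree $D=O(\sqrt M\log(1/\delta\eta))$ has $Q(0)=1$ and $|Q|\le\delta\eta$ on $[1,4M]$. Hence $\widetilde F:=Q(H)F$ satisfies $\|\widetilde F-cp^*\|\le\delta\eta$. Together with Claim 6.2, this gives

$$\big\|1+\widetilde F/\|\widetilde F\|-p\big\|=O(\eta).$$

The operator $Q(H)$ is a linear combination of $d^{O(D)}$ products of at most $D$ projectors, with coefficients bounded by $2^{O(D)}$. Consider one such product applied to $F$. Its value at a point is the mean of a random variable bounded by $d^{O(D)}$: resample the relevant variables in turn, multiply the kernel values, and run the test at the end. Therefore both $\widetilde F(C,x)$ and $\|\widetilde F\|$ can be estimated within $\delta\eta$ in time $t\cdot d^{O(D)}$, with exponentially small failure probability.

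Clip the resulting estimate of $p$ to $[0,1/\eta]$, and use rejection sampling as in Lemma 2.6. Since $\|p\|^2\le3$, the average error is $O(\eta)$. □

*Proof of Claim 6.2.* Counting labelings gives

$$\|p^*\|^2=\frac{(d^2-1)^{2M-b}(d-1)^{2b}}{(d^4-1)^M}=\frac{(1-d^{-2})^{2M-b}(1-d^{-1})^{2b}}{(1-d^{-4})^M},$$

which lies in $[1-5M/d,\,1]$.

To bound $\|p\|^2$, take two copies of the circuit, and let $\mathsf S$ swap the two copies of a block. Second moments do not change if we first apply a Haar-random unitary to each block. Each block then starts in the state $(I+\mathsf S)/(d(d+1))$. Averaging over a gate fixes $I\otimes I$ and $\mathsf S\otimes\mathsf S$. It maps each of $I\otimes\mathsf S$ and $\mathsf S\otimes I$ to $\frac d{d^2+1}(I\otimes I+\mathsf S\otimes\mathsf S)$. Consequently,

$$\|p\|^2=\Big(\frac d{d+1}\Big)^b\sum\Big(\frac d{d^2+1}\Big)^{\#\{\text{gates whose two inputs differ}\}}.$$

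The sum is over labelings of the wires by $\{I,\mathsf S\}$ in which the two outputs of each gate share the label of one of its inputs.

At each gate there are three cases: the inputs agree, or they differ and the outputs follow the first, or they differ and the outputs follow the second. By connectivity, these choices determine the labeling up to a global flip. Hence $\|p\|^2\le2(1+2/d)^M\le2+8M/d$. By orthogonality,

$$\|p-1-p^*\|^2=\|p\|^2-1-\|p^*\|^2\le13M/d.\qquad\square$$

*Proof of Claim 6.3.* Call the gates and the output blocks *sites*. They are independent random variables, so the function space is a tensor product over the sites.

For a gate, let $V$ be the span of the $R_{P',P}$ in which all four incident wires carry non-identity labels. For an output block, let $V$ be the span of the functions $\langle x_i|A|x_i\rangle$ with $A\neq I$ diagonal. After normalization, these functions form an orthonormal basis of $V$. This basis identifies $V$ with a tensor product that has one factor for each incident wire.

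The operator $E_e$ first projects each of the one or two sites at the ends of $e$ onto its space $V$. It then projects the tensor factors belonging to $e$ onto a single vector. For an input wire, this vector is proportional to $\sum_A|A\rangle$. For any other wire, it is proportional to $\sum_A|A\rangle|A\rangle$. In both cases $A$ ranges over the non-identity labels allowed on $e$.

Different wires use the same spaces $V$ and act on different tensor factors, so the $E_e$ commute. Their product has rank one, and its range is spanned by $p^*$.

The range of $E_e$ on its own sites has an explicit orthonormal basis of $d^{O(1)}$ functions. Each of these functions is bounded by $d^{O(1)}$ and is computable in time $d^{O(1)}$. This gives the stated kernel. □
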